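# A Telescoping Proof of the Primal-Dual 2-Approximation for Joint Replenishment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levi, Roundy, and Shmoys gave a primal-dual algorithm for the joint replenishment problem with monotone holding costs, and proved that its cost is at most twice the value of the natural linear-programming (LP) relaxation. We prove this theorem with a simpler algorithm and a short, self-contained analysis. The dual solution is built in one greedy sweep, the orders are minimal sets of periods meeting certain intervals, and the factor of 2 comes from a telescoping sum. As in the original work, the joint ordering cost may vary arbitrarily over time, and the item ordering costs may vary provided that they are nondecreasing.

The same argument solves the single-item lot-sizing problem exactly, and both results extend to back orders with monotone costs. It also gives a 2-approximation for the nested formulation of the assembly problem, when the echelon holding costs are monotone and the ordering costs of the components are nondecreasing.

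*Key words:* joint replenishment; primal-dual method; approximation algorithms; integrality gap

## 1. Introduction

In the *joint replenishment problem* (JRP), there are $N$ items and $T$ periods. A *demand point* is a pair $(i,t)$ such that item $i$ has positive demand in period $t$. It must be served by an order of item $i$ in some period $s\le t$, at a total *holding cost* $H^i_{st}\ge0$. An order in period $s$ incurs a *joint ordering cost* $K^0_s\ge0$, plus an *item ordering cost* $K^i_s\ge0$ for each item $i$ that it includes. We wish to minimize the sum of all these costs.

We make two assumptions throughout.

- Holding costs are *monotone*: $H^i_{st}$ is nonincreasing in $s$. It may be infinite for $s<t$.
- For each item $i$, the cost $K^i_s$ is nondecreasing in $s$. This includes the classical case of constant ordering costs.

By monotonicity, each demand point is best served by the latest available order of its item. A policy is therefore described by a set $R_0$ of order periods and, for each item $i$, the subset $R_i\subseteq R_0$ in which $i$ is ordered.

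The JRP is NP-hard (Arkin et al. [1]). The main theorem of Levi, Roundy, and Shmoys [9, Theorem 4.1] gives a combinatorial algorithm that finds a policy together with a dual solution worth at least half its cost. Their algorithm opens orders provisionally, discards some, and repairs the result by inserting extra item orders. Their analysis treats the two kinds of orders separately, and determines which orders each demand point can pay for.

Two other approaches are known. Levi et al. [10] solve the LP relaxation and round it by random shifts. This gives a ratio of 1.8, which Bienkowski et al. [3] improved to 1.791. Stauffer et al. [11] and Gayon et al. [6] split the instance into single-item problems, solve these exactly, and recombine the solutions. For the ratio of 2 alone, with constant ordering costs, theirs is the simplest earlier argument that we know. It builds on an exact lot-sizing algorithm (Wagner and Whitin [12]), and to derive the LP bound from it one adds the integrality theorem for lot-sizing (Krarup and Bilde [8]). Separating the joint costs from the item costs also loses the time-dependent case. For example, take one demand point, in period 2, with no holding cost, joint costs $(1,0)$, and item costs $(0,1)$. Both subproblems have value 0, but every policy costs at least 1.

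We prove the full result of [9], including the dual solution and the time-dependent costs, without an LP solver, randomization, dynamic programming, or an integrality theorem. Our algorithm is a simplification of theirs, with one kind of order and no repair step. The main idea is to pay for each order of an item with the amount by which the item's dual variables grow *between the two neighboring orders of that item*. Minimality of the policy shows that these payments suffice, and the payments telescope. We never need to count the orders to which a demand point contributes.

Several ingredients come from earlier work. The backward sweep is a discrete version of the waveform of [9], and our windows correspond to its shadow intervals. The condensed dual and the ascent from one cost level to the next appear in Erlenkotter [5]. Pruning to a minimal solution is standard in primal-dual algorithms (see Goemans and Williamson [7]). Bienkowski et al. [2, §8] choose nested hitting sets of intervals, level by level, for the special case with deadlines in place of holding costs. Our contribution is the observation that nested minimal hitting sets of the dual windows already form a good policy, and the telescoping proof of this fact.

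Section 2 sets up the framework, and §3 illustrates it on a single item. Section 4 treats the JRP and then back orders, and §5 treats the assembly problem. The proof of the main theorem consists of §2 and §4 up to the end of §4.1.

## 2. The primal-dual framework

We write $u^+=\max\{u,0\}$ and $(a,s]=\{a+1,\dots,s\}$. Sums over $t$ range over the demand points of the item in question. The LP relaxation of the JRP is

$$
\begin{aligned}
\text{minimize}\quad&\sum_s K^0_sy^0_s+\sum_{i,s}K^i_sy^i_s+\sum_{i,t}\sum_{s\le t}H^i_{st}x^i_{st}\\
\text{subject to}\quad&\sum_{s\le t}x^i_{st}=1,\qquad 0\le x^i_{st}\le\min\{y^i_s,y^0_s\},\qquad y\ge0,
\end{aligned}\tag{P}
$$

where variables of infinite cost are fixed at zero.

Give each demand point a *budget* $b^i_t\ge0$, and define the *load* of item $i$ on period $s$ as

$$L^i_s=\sum_{t\ge s}(b^i_t-H^i_{st})^+.$$

The budgets are *feasible* if

$$\sum_i(L^i_s-K^i_s)^+\le K^0_s,\qquad s=1,\dots,T.\tag{1}$$

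These are the dual constraints of (P) with the auxiliary variables eliminated. Feasible budgets give a lower bound on (P), and hence on the cost of every policy. Indeed, for any solution $(x,y)$,

$$\sum_{i,t}b^i_t-\sum_{i,t}\sum_{s\le t}H^i_{st}x^i_{st}\;\le\;\sum_{i,s}\min\{y^i_s,y^0_s\}\,L^i_s\;\le\;\sum_{i,s}K^i_sy^i_s+\sum_sK^0_sy^0_s,$$

where the last step uses $L^i_s\le K^i_s+(L^i_s-K^i_s)^+$ and (1).

**The sweep.** Put $H^i_{0t}=\infty$ and start with all budgets at zero. Perform rounds $a=T,T-1,\dots,0$. In round $a$, take the demand points $(i,t)$ with $t\ge a$ one at a time, and raise $b^i_t$ as far as possible subject to (1) and $b^i_t\le H^i_{at}$.

Each budget stays finite, by (1) for $s=t$. Let $b^i_t(a)$ and $L^i_s(a)$ denote the values at the end of round $a$, and put $b^i_t(T+1)=0$. The final budgets are $b^i_t(0)$. By construction, $b^i_t(a)$ is nonincreasing in $a$ and vanishes for $a>t$. Since $b^i_t(s)\le H^i_{st}$, we have

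$$L^i_s(a)\le\sum_{t\ge s}\bigl(b^i_t(a)-b^i_t(s)\bigr)\qquad\text{for }a<s.\tag{2}$$

For $0\le a<s\le T$, call $(a,s]$ a *window of item $i$* if, at the end of round $a$, constraint (1) is tight for $s$ and $L^i_s(a)\ge K^i_s$. Ordering an item in each of its windows controls its holding costs.

**Lemma 2.1.** *Suppose that $R_i$ meets every window of item $i$. Then, for every demand point $(i,t)$, the set $R_i$ contains a period $r\le t$, and the latest such period satisfies $H^i_{rt}=b^i_t(r)$.*

*Proof.* Let $r$ be the largest element of $R_i\cup\{0\}$ with $r\le t$. Suppose that $b^i_t(r)<H^i_{rt}$, as is the case if $r=0$. Then, in round $r$, this budget was stopped by (1) for some $s\le t$. At that moment the constraint was tight, $L^i_s\ge K^i_s$, and $b^i_t\ge H^i_{st}$, since otherwise it would have allowed a small increase. The first two conditions persist to the end of the round. The third gives $H^i_{st}<H^i_{rt}$, so $s>r$. Thus $(r,s]$ is a window of $i$ that misses $R_i$, a contradiction. □

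**Pruning.** Let a set of periods meet every window in a given family. To *prune* the set, scan it from earliest to latest, and delete a period whenever the remaining ones still meet every window in the family.

Each surviving period $r$ has a *private window*: a member of the family that meets the pruned set only in $r$. If we start from $\{1,\dots,T\}$, then $r$ has a private window of the form $(a,r]$, because all later periods were still present when $r$ was examined.

## 3. The single-item lot-sizing problem

The method is easiest to see when $N=1$ and $K^1_s=0$, so that $K^0_s$ is the only ordering cost. We omit the item index. The algorithm runs the sweep, prunes $\{1,\dots,T\}$ against all windows, and orders in the surviving periods $r_1<r_2<\cdots$. Put $r_0=0$.

**Theorem 3.1.** *For monotone holding costs, this policy is optimal, and its cost equals the value of* (P).

*Proof.* The private window $(a,r_k]$ of $r_k$ has $a\ge r_{k-1}$. By tightness and (2),

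$$K^0_{r_k}=L_{r_k}(a)\le\sum_{t\ge r_k}\bigl(b_t(r_{k-1})-b_t(r_k)\bigr).$$

Sum over $k$. The terms of a demand point $t$ served from $r_m$ add up to $b_t(0)-b_t(r_m)$, and its holding cost is $b_t(r_m)$ by Lemma 2.1. The total cost is therefore at most the lower bound $\sum_tb_t(0)$. □

## 4. The joint replenishment problem

The algorithm for the JRP has three steps.

1. Run the sweep.
2. Prune $\{1,\dots,T\}$ against the windows of all items, obtaining $R_0$.
3. For each item $i$, prune a copy of $R_0$ against the windows of $i$, obtaining $R_i$.

By Lemma 2.1, the resulting policy serves every demand point.

### 4.1. Analysis of the algorithm

For $r\in R_i$, let $r^-$ and $r^+$ be its predecessor and successor in $R_i\cup\{0,T+1\}$. Define the *payment* of item $i$ to the order in period $r$ as

$$P^i_r=\sum_{t\ge r}\bigl(b^i_t(r^-)-b^i_t(r^+)\bigr).$$

If $(a,s]$ meets $R_i$ only in $r$, then $r^-\le a<r\le s<r^+$. Hence (2) gives

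$$L^i_s(a)\le P^i_r\qquad\text{whenever }(a,s]\cap R_i=\{r\}.\tag{3}$$

**Lemma 4.1.** *The payments cover every order: for each $r\in R_0$,*

$$K^0_r\le\sum_{i:\,r\in R_i}(P^i_r-K^i_r).$$

*Proof.* Each term on the right is nonnegative, because a private window $(a,s]$ of $r$ in $R_i$ gives $K^i_r\le K^i_s\le L^i_s(a)\le P^i_r$.

Now let $(a,r]$ be a private window of $r$ in $R_0$. If $L^i_r(a)>K^i_r$, then $(a,r]$ is a window of $i$. So $R_i$ meets it, and since $R_i\subseteq R_0$, it does so only in $r$. By tightness and (3),

$$K^0_r=\sum_i\bigl(L^i_r(a)-K^i_r\bigr)^+\le\sum_{i:\,r\in R_i}(P^i_r-K^i_r).\qquad\square$$

**Theorem 4.1.** *For the JRP with monotone holding costs and nondecreasing item ordering costs, the algorithm finds feasible budgets and a policy of cost at most $2\sum_{i,t}b^i_t(0)$, using $O(NT^3)$ additions, subtractions, and comparisons. Thus it is a 2-approximation algorithm, and the integrality gap of* (P) *is at most 2.*

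*Proof.* By Lemma 4.1, it suffices to bound the holding costs plus the payments. Fix a demand point $(i,t)$ and write $b$ for $b^i_t$. List $R_i\cup\{0,T+1\}$ as $0=r_0<r_1<\cdots$, and let $r_m\le t<r_{m+1}$. By Lemma 2.1, $m\ge1$ and the holding cost of $(i,t)$ is $b(r_m)$. Since $b(r_{m+1})=0$, this holding cost and the terms of $(i,t)$ in the payments add up to

$$b(r_m)+\sum_{k=1}^m\bigl(b(r_{k-1})-b(r_{k+1})\bigr)=b(0)+b(r_1)\le2b(0).\tag{4}$$

Summing over the demand points proves the bound on the cost.

As for the running time, the sweep raises a budget $O(NT^2)$ times. Period $s\le t$ allows $b^i_t$ to rise to $\max\{b^i_t,H^i_{st}\}+(K^i_s-L^i_s)^+$ plus the current slack in (1). If loads and slacks are stored, each raise therefore takes $O(T)$ operations. Each of the $N+1$ prunings tests at most $T$ periods against $O(T^2)$ intervals. □

### 4.2. Back orders

Suppose now that a demand point $(i,t)$ may be served from any period $s$, at a finite cost $c_s\ge0$ that is nonincreasing for $s\le t$ and nondecreasing for $s\ge t$. Like [9], we reduce this model to the previous one. Our reduction uses the level sets of $c$.

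**Corollary 4.1.** *With such costs, the JRP with back orders and nondecreasing item ordering costs has a 2-approximation algorithm, and the single-item problem with back orders can be solved exactly in polynomial time.*

*Proof.* Let $\lambda_1<\dots<\lambda_q$ be the values of $c$, and put $\lambda_{q+1}=\infty$. Each set $I_k=\{s:c_s\le\lambda_k\}$ is an interval, and

$$\min_{s\in R_i}c_s=\lambda_1+\sum_{k:\,R_i\cap I_k=\emptyset}(\lambda_{k+1}-\lambda_k).$$

Add a new first period with zero ordering costs. We may assume that every policy orders all items there. Replace $(i,t)$ by $q$ demands for item $i$ that allow no back orders. The $k$th is due in the last period of $I_k$. Its holding cost is 0 from periods in $I_k$ and $\lambda_{k+1}-\lambda_k$ from earlier periods.

Do this for every demand point, and merge demands with the same item and period by adding their holding costs. The cost of every policy drops by the same nonnegative constant, the sum of the values $\lambda_1$. The claims now follow from Theorems 4.1 and 3.1. □

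## 5. The assembly problem

Here the items form a tree whose root, item 1, is the end product. Each other item $i$ is a component of its parent $\sigma(i)$. Let $\mathcal S(i)$ be the path from $i$ to the root, including both ends. There is a demand point $(i,t)$ for every item $i$ and every period $t$ with external demand, and $H^i_{st}$ is its echelon holding cost, again assumed monotone. There is no joint cost. The root cost $K^1_s\ge0$ may now vary arbitrarily, while $K^i_s$ is nondecreasing for $i\ne1$.

We use the *nested formulation* of [9], in which a policy must satisfy $R_i\subseteq R_{\sigma(i)}$. When ordering costs are constant, this restriction loses nothing, since an order of $i$ can be postponed to the next order of $\sigma(i)$ (Crowston and Wagner [4]). The relaxation (P′) is obtained from (P) by removing $y^0$ and requiring $x^i_{st}\le y^j_s$ for all $j\in\mathcal S(i)$.

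### 5.1. The algorithm

Each item passes its excess load to its parent. Define, from the leaves to the root,

$$M^i_s=L^i_s+\sum_{j:\,\sigma(j)=i}(M^j_s-K^j_s)^+,$$

and replace (1) by $M^1_s\le K^1_s$.

Feasible budgets again give a lower bound on the relaxation. To see this, put $w^i_s=\min_{j\in\mathcal S(i)}y^j_s$. Then $w^1_sM^1_s\le y^1_sK^1_s$, and for $i\ne1$,

$$w^i_sM^i_s\le y^i_sK^i_s+w^{\sigma(i)}_s(M^i_s-K^i_s)^+.$$

When we sum over $i$, the excess terms cancel and leave $\sum_iw^i_sL^i_s\le\sum_iy^i_sK^i_s$. Since $x^i_{st}\le w^i_s$, the bound follows as in §2.

Run the sweep with the new constraints. Period $s$ now allows $b^i_t$ to rise to $\max\{b^i_t,H^i_{st}\}+\sum_{j\in\mathcal S(i)}(K^j_s-M^j_s)^+$, so the sweep takes polynomial time. Call $(a,s]$ a window of $i$ if $M^j_s(a)\ge K^j_s$ for all $j\in\mathcal S(i)$. Period $s$ stops $b^i_t$ only when these inequalities and $b^i_t\ge H^i_{st}$ hold, so Lemma 2.1 remains valid with the same proof.

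Obtain $R_1$ by pruning $\{1,\dots,T\}$ against the windows of item 1. Then, moving away from the root, obtain $R_i$ by pruning a copy of $R_{\sigma(i)}$ against the windows of $i$. This is possible because every window of $i$ is a window of $\sigma(i)$.

### 5.2. Analysis of the algorithm

Define the payments as in §4.1, so that (3) holds. For $r\in R_i$, define the surplus of the subtree of $i$ by

$$Q^i_r=P^i_r-K^i_r+\sum_{j:\,\sigma(j)=i,\ r\in R_j}Q^j_r.$$

**Lemma 5.1.** *Let $r\in R_i$. Then $Q^i_r\ge M^i_s(a)-K^i_r$ for every window $(a,s]$ of $i$ that meets $R_i$ only in $r$. Moreover, $Q^i_r\ge0$.*

*Proof.* We use induction from the leaves. Let $(a,s]$ be such a window. If a child $j$ of $i$ has $M^j_s(a)>K^j_s$, then $(a,s]$ is also a window of $j$, so it meets $R_j\subseteq R_i$ exactly in $r$. By induction,

$$Q^j_r\ge M^j_s(a)-K^j_r\ge M^j_s(a)-K^j_s.$$

The other children in the sum have $Q^j_r\ge0$, and $P^i_r\ge L^i_s(a)$ by (3). Adding these inequalities proves the first claim.

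For the second, take a private window $(a,s]$ of $r$ in $R_i$, with $s=r$ if $i=1$. Then $M^i_s(a)\ge K^i_s\ge K^i_r$. □

**Theorem 5.1.** *If the echelon holding costs are monotone and the ordering costs of the components are nondecreasing, the algorithm finds in polynomial time a nested policy of cost at most twice the value of* (P′)*, and hence at most twice the cost of any nested policy.*

*Proof.* For each $r\in R_1$, nestedness and Lemma 5.1 give $\sum_{i:\,r\in R_i}(P^i_r-K^i_r)=Q^1_r\ge0$. Thus the payments cover the ordering costs. By Lemma 2.1 and (4), the payments and holding costs total at most $2\sum_{i,t}b^i_t(0)$. □

## 6. Conclusions

The proof shows where the factor of 2 arises. With one item, each private window ends at its order, so each gap between consecutive orders is charged once and the policy is optimal. With several items, an item must be ordered in a period already chosen for a joint order. Its private window may then extend to both sides, and each gap is charged at most twice.

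We have not improved the ratio, and LP rounding [3, 10] still gives better guarantees for the JRP. It would be interesting to know whether a different choice of hitting sets gives a ratio below 2 without solving the LP.
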